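# Unsupervised Feature Selection with Many Clusters: the Low-Degree Threshold and How Feature Weighting Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolf and Shashua proposed to select features without labels by weighting them so that the spectrum of the affinity matrix becomes concentrated. Their Q−α method deteriorated as the number of classes grew. We determine how many classes can be handled in a symmetric Gaussian mixture with 2K clusters, q samples and n standardized features, about s of which are relevant, each with a fraction ρ² of its variance explained by the clusters. All parameters scale polynomially in q, with 1 ≪ K ≪ q and 1 ≪ s ≪ n. Our hardness results are for estimators that are polynomials of degree up to a small power of q.

We find the boundary between exact selection in polynomial time and low-degree hardness, up to factors q^{o(1)}. It contains a phase, polynomially beyond the thresholds of PCA and of pairwise correlations, in which the full-rank Q−α weights reach the boundary. When K ≪ √q and a = ρ⁴q is bounded below with a ≪ K, we also find the exact constant. The threshold is s²a/(nK²) = ye^{y−1}, where y ∈ (0,1) solves 2(1−y)² = ay. It lies strictly below the spectral threshold, and a recursive weighting of the features attains it.

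## 1. Introduction

Gene expression profiles, documents and images are described by many measurements, and often only a few of them reflect the classes present in the data. With labels, each feature can be tested separately. Without labels, and after standardization, a relevant feature may look exactly like an irrelevant one. It can then be recognized only through its relation to other relevant features, which are also unknown.

Wolf and Shashua (2005) approached this problem by weighting. Given unit feature vectors $\mathbf m_1,\dots,\mathbf m_n\in\mathbb R^q$, they maximize the sum of the $k$ largest squared eigenvalues of $\sum_i\alpha_i\mathbf m_i\mathbf m_i^\top$ over unit vectors $\alpha$. Their Q−α method was sometimes competitive with supervised selection. In one synthetic experiment it worked up to about six classes, a number which they noted depends on the problem. This leaves open how the number of classes trades against the other parameters, and whether another efficient method could do better.

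The corresponding theory is well developed for two clusters (Jin et al., 2017; Löffler et al., 2022) and for sparse PCA of bounded rank (Deshpande and Montanari, 2016; Feldman et al., 2024). There, when the number $s$ of relevant features is well above $\sqrt n$, low-degree calculations indicate that the spectral threshold of Baik et al. (2005) cannot be passed efficiently (Löffler et al., 2022; Ding et al., 2024). Even et al. (2025) treat sparse clustering with many clusters up to logarithmic factors. In their model relevant features have inflated variance, a cue that standardization removes.

In this paper we solve the standardized problem with many clusters, for a symmetric Gaussian mixture and in the low-degree framework of Schramm and Wein (2022). *With many clusters the spectral threshold is no longer the limit, even for $s\gg\sqrt n$, and weighting the features is what passes it.* There are three results. First, we find the whole boundary of efficient selection at the level of exponents (Theorem 3). Second, we show that Q−α itself, with $k=q$, attains one part of this boundary (Theorem 6). Third, for $K\ll\sqrt q$ we find the exact constant on that part and through the window where it joins the PCA boundary (Theorem 4).

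For example, take $n=q^2$, $s=q^{5/4}$ and $\rho=q^{-1/5}$. Pairwise correlations stand out up to $K=q^{0.2}$, and the spectral threshold is at $K=q^{0.35}$. The Q−α weights work up to $K=q^{0.45-\epsilon}$ for any small $\epsilon>0$. The exact threshold is $K=\sqrt{e/2}\,q^{0.45}$.

Several ideas come from earlier work. The dual certificate of Section 4 adapts that of Sohn and Wein (2025). The constant $e$ is the one found for hidden cliques and submatrices by Deshpande and Montanari (2015) and Hajek et al. (2018); their trees become trees of cycles here. Evaluating such statistics by color coding follows Alon et al. (1995) and Hopkins and Steurer (2017). The ability of quadratic kernels to separate covariances was studied by Kammoun and Couillet (2023).

## 2. A Statistical Definition of Relevancy

### 2.1 The Model

**Definition 1 (Standardized Mixture)** *Let $\varepsilon=s/n$. Draw independently indicators $\xi_i\sim\mathrm{Bernoulli}(\varepsilon)$, uniform labels $(\ell_u,\sigma_u)\in[K]\times\{\pm1\}$, and standard Gaussians $\mu_{i\ell}$ and $Z_{iu}$. The $n\times q$ data matrix is*

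$$X_{iu}=A_{iu}+\sqrt{1-\xi_i\rho^2}\,Z_{iu},\qquad A_{iu}=\xi_i\,\rho\,\sigma_u\,\mu_{i\ell_u}.$$

*The relevant set is $S=\{i:\xi_i=1\}$.*

The columns form $2K$ clusters in antipodal pairs, and every entry is standard Gaussian. Given $\xi$ and the labels, the rows are independent with

$$X_i\sim N(0,I+\xi_i\Delta),\qquad \Delta_{uv}=\rho^2\sigma_u\sigma_v\mathbf 1[\ell_u=\ell_v,\ u\ne v]. \tag{1}$$

We let $q\to\infty$ and assume that each of $n,s,K,\rho$ is of the form $q^{\mathrm{const}+o(1)}$. We write $f\ll g$ if $f\le q^{-c}g$ for some constant $c>0$. We write $f\lesssim g$, or $f=\tilde O(g)$, if $|f|\le q^{o(1)}g$. Throughout,

$$1\ll s\ll n,\qquad 1\ll K\ll q,\qquad 0<\rho\le1.$$

We use standard concentration bounds for independent sums, Gaussian quadratic forms and Gaussian matrices (Vershynin, 2018). With a slack of $q^{o(1)}$ they hold simultaneously for all features and pairs of features, with probability tending to one. In particular $|S|=s+\tilde O(\sqrt s)$, each value of $\ell_u$ occurs $(1+o(1))q/K$ times, and

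$$\|\Delta\|_F^2\sim\rho^4q^2/K,\qquad \|\Delta\|\sim\rho^2q/K. \tag{2}$$

**Definition 2 (Easy and Hard)** *Selection is* easy *if a polynomial-time algorithm, given $X$ and the parameters, outputs exactly $S$ with probability tending to one. It is* low-degree hard *if, for some $c>0$, every polynomial $f$ of degree at most $q^c$ satisfies $E(f(X)-\xi_1)^2\ge(1-o(1))\varepsilon$.*

The estimator $f=0$ has error $\varepsilon$. Low-degree hardness is standard evidence that no efficient algorithm exists, but it is not a proof of that.

### 2.2 The Thresholds

Put

$$a=\rho^4q,\qquad x=\frac{s^2}{n},\qquad \theta=\frac{xa}{K^2},\qquad \Theta=\max(1,x)\cdot\max\Big(\rho^4,\ \frac a{K^2},\ \frac{a^2}{K^2}\Big).$$

When $s\gg K$, the nonzero squared singular values of $A$ are asymptotic to $\lambda=\rho^2sq/K$, and $\theta=\lambda^2/(nq)$. Thus $\theta=1$ is the usual spectral threshold (Benaych-Georges and Nadakuditi, 2012).

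**Theorem 3 (Phase Diagram)**

*(a) If $\rho^4q^2\gg K$ and $\Theta\gg1$, selection is easy.*

*(b) If $\Theta\ll1$, selection is low-degree hard.*

*(c) If $\rho^4q^2\ll K$, every estimator of $\xi_1$ has mean squared error at least $(1-o(1))\varepsilon$, even if it is given the labels.*

**Proof:** See appendix.

For $x\gg1$, the three terms of $\Theta$ are attained by comparing samples, by PCA and by Q−α, respectively. The next theorem describes the boundary more finely. Define

$$\theta^*(a)=\max_{0<y<1}\ y\exp\Big(-\frac{ay}{2(1-y)}\Big).$$

The maximizer solves $2(1-y)^2=ay$, so $\theta^*(a)=ye^{y-1}<1$. We have $\theta^*(a)\to1$ as $a\to0$, and $\theta^*(1)\approx0.303$. The product $a\theta^*(a)=2(1-y)^2e^{y-1}$ increases to $2/e$ as $a\to\infty$.

**Theorem 4 (Sharp Threshold)** *Suppose that $K\ll\sqrt q$, that $a\ll K$, that $a$ has a limit in $(0,\infty]$, and that $\theta/\theta^*(a)\to\tau\in(0,\infty)$.*

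*(a) If $\tau>1$, selection is easy.*

*(b) If $\tau<1$, selection is low-degree hard.*

*(c) Suppose also that $sa\gg K^2$, which is automatic when $a$ is bounded. Let $\mathbf m_i=X_i/\|X_i\|$. Among sets $U$ of size $\lfloor s\rfloor$, maximize the sum of the $K$ largest squared eigenvalues of $\sum_{i\in U}\mathbf m_i\mathbf m_i^\top$. For every $\tau$, the maximizer differs from $S$ in $o(s)$ elements with probability tending to one.*

The criterion in (c) is the original, discrete relevancy of Wolf and Shashua. Where (c) applies, the data therefore identify almost all of $S$ on both sides of the threshold. Part (b) is proved in Section 4, part (a) in Section 5 and part (c) in the appendix.

## 3. The Q−α Weights

For $k=q$ the Q−α criterion is $\alpha^\top G\alpha$, with $G_{ij}=(\mathbf m_i^\top\mathbf m_j)^2$. Its global maximizer is the leading eigenvector of $G$.

In this section $\Delta$ need not come from clusters. We assume only that, given $\xi$, the rows are independent $N(0,I+\xi_i\Delta)$, where $\Delta$ has zero diagonal and

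$$\|\Delta\|\ll\|\Delta\|_F,\qquad q^{-1/2}+s^{-1/2}\ll b\lesssim1,\qquad b:=\|\Delta\|_F^2/q. \tag{3}$$

In the mixture, $b\sim a/K$. Let $W_{ij}=qG_{ij}-1$ for $i\ne j$, and let $W_{ii}=0$.

**Lemma 5** *Under (3), with probability tending to one and uniformly in $i,j$, we have $\|X_i\|^2=q+\tilde O(\sqrt q)$, $W_{ij}=\tilde O(1)$, and*

$$|\mathbf m_i^\top\Delta\mathbf m_i-b\xi_i|\ll b,\qquad \Big|\sum_{j\in S}W_{ij}-sb\,\xi_i\Big|\ll sb.$$

**Proof:** The norm estimate follows from $\|I+\Delta\|_F^2=q(1+b)\lesssim q$. The form $X_i^\top\Delta X_i$ has mean $\xi_iqb$ and deviation $\tilde O(\|\Delta\|_F(1+\|\Delta\|))\ll qb$. This gives the estimate for $\mathbf m_i^\top\Delta\mathbf m_i$.

Given $\xi$ and $X_i$, the variables $\mathbf m_i^\top X_j$ with $j\ne i$ are independent centered Gaussians of variance $1+\xi_j\mathbf m_i^\top\Delta\mathbf m_i\lesssim1$. Hence $W_{ij}=\tilde O(1)$ and

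$$W_{ij}=(\mathbf m_i^\top X_j)^2-1+\tilde O(q^{-1/2}). \tag{4}$$

Summing over $S$ gives $s\,\mathbf m_i^\top\Delta\mathbf m_i+\tilde O(\sqrt s+s/\sqrt q)$. The error is $\ll sb$ by (3). □

**Theorem 6 (Exact Ranking by Q−α)** *Assume (3) and $sb\gg\sqrt n$. With probability tending to one, the leading eigenvector of $G$ can be scaled so that, uniformly in $i$,*

$$\alpha_i=1+\frac{sb}{n}\big(\xi_i+o(1)\big).$$

*Cutting midway between the largest and smallest weight therefore returns exactly $S$.*

**Proof:** For $j\notin S$ the vector $\mathbf m_j$ is uniform on the sphere. Given $\mathbf m_i$, the corresponding $W_{ij}$ are independent, centered and subexponential, so their sum is $\tilde O(\sqrt n)$. By Lemma 5, $|(W\mathbf 1)_i-sb\xi_i|\ll sb$. Since $s\ll n$, it follows that $\|W\mathbf 1\|\ll sb\sqrt n$.

For distinct $i,j,l$ with $l\notin S$,

$$E[W_{il}W_{lj}\mid\mathbf m_i,\mathbf m_j]=\frac q{q+2}(1+2G_{ij})-1=\tilde O(1/q).$$

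The off-diagonal entries of $W^2$ are thus $\tilde O(n/q+\sqrt n+s)\ll n$, and its diagonal entries are $\tilde O(n)$. Bounding the norm by the largest absolute row sum gives $\|W\|\ll n$.

Now $qG=\mathbf 1\mathbf 1^\top+W+(q-1)I$. The matrix $\mathbf 1\mathbf 1^\top+W$ has leading eigenvalue $\nu\sim n$, with eigenvector

$$\nu(\nu-W)^{-1}\mathbf 1=\mathbf 1+\nu^{-1}W\mathbf 1+\nu^{-1}W(\nu-W)^{-1}W\mathbf 1.$$

The rows of $W$ have norm $\tilde O(\sqrt n)$. Every entry of the last term is therefore $\tilde O(\sqrt n\,\|W\mathbf 1\|/n^2)\ll sb/n$. □

These weights are nearly uniform, since $sb\ll n$. The ranking can be perfect when no sparsity is visible.

## 4. Hardness below the Threshold

### 4.1 Moments as Graphs

We view $\gamma\in\mathbb N^{n\times q}$ as a bipartite multigraph on the rows and columns that it touches. Let $H_\gamma=\prod_{i,u}He_{\gamma_{iu}}(X_{iu})$ be the corresponding product of monic Hermite polynomials. Under pure noise these are orthogonal, with squared norms $\gamma!=\prod\gamma_{iu}!$.

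A *pairing* $\pi$ of $\gamma$ matches the edges at every row into pairs, each pair leading to two distinct columns. We call such a pair a *link* between its two columns. Let $r$ be the number of rows, $c$ the number of columns and $p$ the number of links. Let $h(\pi)$ be the number of components of the graph that the links form on the columns.

By (1), the conditional mean of $\exp(t^\top X_i-\|t\|^2/2)$ is $\exp(\xi_it^\top\Delta t/2)$. For a nonzero row $\gamma_i$ this gives

$$E[H_{\gamma_i}\mid\xi,\text{labels}]=\xi_i\sum_{\text{pairings of }\gamma_i}\ \prod_{\text{links }uv}\Delta_{uv}. \tag{5}$$

Averaging over the signs forces even column degrees. Averaging over $\ell$ costs a factor $1/K$ for each link of a spanning forest. So $EH_\gamma=0$ unless all degrees are even, and in that case

$$EH_\gamma=\varepsilon^r\rho^{2p}\sum_\pi K^{h(\pi)-c},\qquad 2h(\pi)\le c\le p. \tag{6}$$

The following bound is of the kind known for Martin's (1977) circuit polynomial.

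**Lemma 7** *Let $\gamma$ be connected with even degrees, and put $\delta(\pi)=p-r+1-h(\pi)$. Then $\delta(\pi)\ge0$, and $\sum_\pi\Lambda^{-\delta(\pi)}\le e^{p^2/\Lambda}$ for every $\Lambda\ge1$.*

**Proof:** Replace the rows by their links one at a time. All degrees remain even. At a row of degree $2d$, group its edges by the component that they enter once the row is deleted. Every cut in an even graph is even, so the groups have even size. Fix a perfect matching $\pi_0$ within the groups.

A pairing at this row increases the number of components by at most $z-1$, where $z\le d$ is the number of cycles that it forms with $\pi_0$. Summing over rows gives $h-1\le p-r$. Over all perfect matchings of $2d$ points,

$$\sum\Lambda^{z}=\Lambda(\Lambda+2)\cdots(\Lambda+2d-2)\le\Lambda^de^{d^2/\Lambda}.$$

Multiplying over the rows gives $\sum_\pi\Lambda^{h-1}\le\Lambda^{p-r}e^{p^2/\Lambda}$. □

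### 4.2 Cacti

A *cactus* is a connected simple graph $\gamma$ whose blocks are cycles and whose columns have degree two. One row is distinguished as its root. If there are $h$ cycles, then $c=p$ and $r-1=p-h$, and pairing along the cycles has $\delta=0$. We give each isomorphism class of rooted cacti the weight $\omega_0/|\mathrm{Aut}|$, where

$$\omega_0=a^h\theta^{p-h}=\prod_{\text{cycles}}a\theta^{l-1}$$

and $2l\ge4$ is the length of the cycle.

Call a cactus *planted* if its root lies on exactly one cycle. A cactus is a multiset of planted cacti, so if these have total weight $\phi$, all nonempty cacti have total weight $e^\phi-1$. A planted cactus is a cycle, taken up to reflection, with a possibly empty cactus at each non-root row. The total weight $\phi_d$ of planted cacti with at most $d$ levels of cycles therefore satisfies

$$\phi_0=0,\qquad\phi_{d+1}=F(\phi_d),\qquad F(\phi)=\frac a2\sum_{l\ge2}(\theta e^\phi)^{l-1}. \tag{7}$$

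If $F(\phi)\le\phi$ for some $\phi\ge0$, substituting $y=\theta e^\phi$ shows that $\theta\le\theta^*(a)$. Conversely, suppose $\theta\le\theta^*(a)=ye^{y-1}$. Then $F(1-y)\le ay/(2(1-y))=1-y$, so every $\phi_d\le1$. Hence

$$\theta\le\theta^*(a)\quad\Longrightarrow\quad\text{the nonempty cacti have total weight at most }e-1. \tag{8}$$

### 4.3 The Lower Bound

**Proposition 8** *Let $D\ge2$ be an integer with $D\varepsilon\le1/2$. Suppose that either*

*(i) $\Theta\le D^{-26}/4$, or*

*(ii) $\theta\le\theta^*(a)$, $x\ge2D^4$ and $q\ge2D^{10}K^2$.*

*Then every polynomial $f$ of degree at most $D$ satisfies $E(f-\xi_1)^2\ge\varepsilon-30\varepsilon^2$.*

**Proof:** *A certificate.* Let $R(\gamma)$ be the set of rows of $\gamma$, and put $\psi_i=E[H_{\gamma_i}\mid\text{labels}]$. Let $\kappa_\gamma$ be the joint cumulant of $(\psi_i)_{i\in R(\gamma)}$. Define

$$Y=\varepsilon+(1-\varepsilon)\sum_{|\gamma|\le D,\ 1\in R(\gamma)}\frac{\kappa_\gamma}{\gamma!}\,H_\gamma\prod_{i\in R(\gamma)}\frac{1-\xi_i}{1-\varepsilon}.$$

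The factor $1-\xi_i$ makes row $i$ pure noise. The term of $\gamma$ is therefore orthogonal to $H_{\gamma'}$ unless $\gamma$ is the restriction of $\gamma'$ to a set of rows.

Let $|\gamma'|\le D$ and $R'=R(\gamma')$. If $1\notin R'$, then $EYH_{\gamma'}=\varepsilon EH_{\gamma'}=E\xi_1H_{\gamma'}$. If $1\in R'$, the moment-cumulant recursion gives

$$EYH_{\gamma'}=\varepsilon EH_{\gamma'}+(1-\varepsilon)\sum_{1\in R\subseteq R'}\kappa_{\gamma'|_R}\,E\prod_{i\in R'\setminus R}\psi_i=EH_{\gamma'}.$$

By (5) this again equals $E\xi_1H_{\gamma'}$. So $Ef\xi_1=EfY$, and $E(f-\xi_1)^2\ge\varepsilon-EY^2$.

The terms of $Y$ are mutually orthogonal, as is seen in any row where they differ. Since $(1-\varepsilon)^{-D}\le2$,

$$EY^2\le\varepsilon^2(1+2T),\qquad T:=\varepsilon^{-2}\sum_\gamma\kappa_\gamma^2/\gamma!.$$

It suffices to show that $T\le14$.

*The cumulants.* By independence and sign symmetry, $\kappa_\gamma=0$ unless $\gamma$ is connected with even degrees. Put $j=p-c$. Expand $\kappa_\gamma$ over pairings using (5), and then over partitions of the rows. A partition into $t$ blocks contributes $\pm(t-1)!$ times a product of moments. The size of a spanning forest is subadditive, so this product is at most $\varepsilon^r\rho^{2p}K^{h-c}$.

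The product vanishes if a column of degree two has its rows in different blocks. Tie such rows together. Columns of degree at least four have total degree at most $4j$, so by connectivity there are $N\le\max(1,4j)$ classes of tied rows. The sum of $(t-1)!$ over partitions of these classes is at most $N^N\le D^{4j}$. Cauchy–Schwarz and Lemma 7 with $\Lambda=D^2$ now give

$$\kappa_\gamma^2\le2\,\varepsilon^{2r}\rho^{4p}\sum_\pi D^{8j+2\delta(\pi)}K^{2(h(\pi)-c)}.$$

Summing over $(\gamma,\pi)$ with weight $1/\gamma!$ is the same as summing over ordered lists of $p$ oriented links $(i,u,v)$ with weight $1/(2^pp!)$. The *pattern* of a list records which indices coincide and which row is row 1. A pattern accounts for at most $n^{r-1}q^c$ lists. Thus

$$T\le2\sum_{2\le p\le D}\frac1{2^pp!}\sum_{\text{patterns}}D^{8j+2\delta}\,\omega,\qquad\omega=x^{r-1}q^c\rho^{4p}K^{2(h-c)}, \tag{9}$$

where only connected patterns with even degrees occur.

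*Case (i).* Put $\bar x=\max(1,x)$. Since $r-1\le p-h$ and $2h\le c\le p$,

$$\omega\le(\bar x\rho^4)^{p-c}\Big(\frac{\bar xa}{K^2}\Big)^{c-2h}\Big(\frac{\bar xa^2}{K^2}\Big)^h\le\Theta^{p-h}\le\Theta^{p/2}.$$

There are at most $p^{3p}$ patterns, and $j,\delta\le p$. So $T\le2\sum_{p\ge2}(D^{13}\sqrt\Theta)^p\le1$.

*Case (ii).* We unfold each pattern into a cactus. Choose an Euler circuit in each component of the link graph, and give each visit to a column its own column. This adds $j$ columns and turns the $h$ components into cycles.

Next form the multigraph in which every link joins its component to its row. It is connected, with $h+r$ vertices and $p$ edges, so a spanning tree omits $\delta$ links. Give each omitted link a new row. The result is a cactus pattern with the same $p$ and $h$, and

$$\omega=\omega_0\,(K^2/q)^j\,x^{-\delta}.$$

The original pattern is recovered by $j$ merges of columns and $\delta$ merges of rows, which can be chosen in at most $D^{2j+2\delta}$ ways. Each isomorphism class of cacti has $2^pp!/|\mathrm{Aut}|$ patterns. By (8) and (9),

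$$T\le2(e-1)\sum_{j,\delta\ge0}\Big(\frac{D^{10}K^2}q\Big)^j\Big(\frac{D^4}x\Big)^\delta\le8(e-1)<14.\qquad\square$$

Taking $D$ to be a small power of $q$ proves Theorem 3(b). It also proves Theorem 4(b), because there $a\theta$ has a positive limit and so $x=a\theta K^2/a^2\gg1$.

## 5. An Efficient Algorithm

We now assume the hypotheses of Theorem 4, with $\tau>1$. The proof of Theorem 6 shows that Q−α essentially ranks features by the row sums of $W$, whose leading terms are the 4-cycles through each feature. The recursion (7) suggests two improvements. One is to use cycles of every length. The other is to weight each feature on a cycle by the exponential of its own score. Summing over planted cacti does both.

Fix $\eta\in(0,1)$ with $(1-\eta)^2\tau>1$. For a cactus $\gamma$, put $X^\gamma=\prod_{iu\in\gamma}X_{iu}$ and $w_\gamma=\varepsilon^{r-1}\rho^{2p}K^{h-p}$.

**Definition 9 (Recursive Weighting Method)** *Set aside $\lfloor\eta q\rfloor$ columns, and perform the following steps.*

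1. *Divide the rows into $\lceil\log^2q\rceil$ nearly equal classes, and do the same for the remaining columns. Let $\mathcal C_i$ be the set of planted cacti on these columns that have root $i$, at most $p_0=\lfloor\sqrt{\log q}\rfloor$ columns, and all vertices in different classes.*
2. *Compute $f_i=\sum_{\gamma\in\mathcal C_i}w_\gamma X^\gamma$ and $V_i=\sum_{\gamma\in\mathcal C_i}w_\gamma^2$. Let $U=\{i:f_i\ge V_i/2\}$.*
3. *Form $W$ from the columns set aside, and give feature $i$ the score $\sum_{j\in U}W_{ij}$.*
4. *Select the features whose score exceeds the midpoint of the largest and smallest score.*

There are $(\log q)^{O(p_0)}=q^{o(1)}$ ways to choose a shape and assign classes to its vertices. For each choice the sum is evaluated cycle by cycle, from the leaves inward, as diagonal entries of matrix products. The method therefore takes polynomial time.

In the next two lemmas, $q$, $a$ and $\theta$ refer to the columns used in step 2. Since $a\theta^*(a)$ is increasing, the limit of $\theta/\theta^*(a)$ is still at least $(1-\eta)^2\tau>1$. Both $a\theta$ and $\theta$ are bounded, so

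$$w_\gamma^2=\omega_0\,n^{-(r-1)}q^{-c},\qquad\omega_0\le e^{O(p_0)}\lesssim1. \tag{10}$$

**Lemma 10** *For some $c_0>0$ and all $i$, we have $\exp(c_0(\log\log q)^2)\le V_i\lesssim1$ for large $q$.*

**Proof:** A fraction $1-o(1)$ of the placements of each shape use different classes. By (10), $V_i$ is asymptotic to the total weight of planted cacti with at most $p_0$ columns. This gives the upper bound.

Let $g_l=\lim a\theta^{l-1}$ and $F_\infty(\phi)=\frac12\sum_{l\ge2}g_le^{(l-1)\phi}$. Then $F_\infty(\phi)>\phi$ for all $\phi\ge0$. If $a$ has a finite limit, this was shown after (7). If $a\to\infty$, it holds because $g_2>2/e$.

Define $F_J$ by keeping only $l\le J$, multiplying each $g_l$ by $1-1/J$, and replacing $e^\phi$ by its Taylor polynomial of degree $J$. These functions increase to $F_\infty$, and $F_3(\phi)\ge\phi^2$ for large $\phi$. By compactness there is a fixed $J\ge3$ with $\inf_{\phi\ge0}(F_J(\phi)-\phi)>0$. The $d$-th iterate of $F_J$ from $0$ is then at least $2^{2^{d-d_0}}$ for all $d\ge d_0$, where $d_0$ is a constant.

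For large $q$, this iterate is a lower bound on the weight of a family of planted cacti with at most $J^{2d}$ columns. Take $d=\lceil2\log_2\log\log q\rceil$. Then $J^{2d}\le p_0$ eventually. □

**Lemma 11** *Uniformly in $i$, $E[(f_i-\xi_iV_i)^2\mid\xi_i]\le V_i+o(1)$.*

**Proof:** Conditioning on $\xi_i$ replaces the factor $\varepsilon$ of row $i$ in (6) by $\xi_i$. By Lemma 7 with $\Lambda=K$, a cactus rooted at $i$ with $p\le2p_0$ satisfies

$$E[X^\gamma\mid\xi_i]=\xi_iw_\gamma\big(1+O(p_0^2/K)\big). \tag{11}$$

Hence $E[f_i\mid\xi_i]=\xi_iV_i+o(1)$.

For the second moment, the identity $t^2=He_2(t)+1$ gives

$$X^\gamma X^{\gamma'}=\sum_{\beta\subseteq\gamma\cap\gamma'}H_\zeta,\qquad\zeta=\gamma+\gamma'-2\beta.$$

Expand each term by (6). Group the terms by *type*, meaning the two shapes, their overlap, the edge set $\beta$ and the pairing of $\zeta$. There are $p_0^{O(p_0)}\lesssim1$ types.

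Fix a type. Call a vertex *shared* if it belongs to both cacti. Let $r_1$ and $c_1$ count the unshared rows and columns; these keep all their edges in $\zeta$. Let $r_2$ and $c_2$ count the shared non-root rows and the shared columns that occur in $\zeta$. The symbols $r,c,p,h$ now refer to $\zeta$, so $c=c_1+c_2$.

By (10), the number of placements times $w_\gamma w_{\gamma'}$ is $\tilde O(n^{r_1/2}q^{c_1/2})$. Also $\varepsilon\sqrt n=O(K/a)$ and $\rho^2=\sqrt{a/q}$. The type therefore contributes at most

$$\tilde O\big(n^{r_1/2}q^{c_1/2}\varepsilon^{r_1+r_2}\rho^{2p}K^{h-c}\big)\lesssim\varepsilon^{r_2}q^{-(p-c_1)/2}B(a),\qquad B(a):=a^{p/2-r_1}K^{r_1+h-c}.$$

The function $B$ is monotone, and $a$ is bounded below and at most $K$. So $B(a)\lesssim\max(B(1),B(K))$. From $2h\le c\le p$ we get $B(K)\le K^{(p-c)/2}\le K^{p-c_1}$.

To bound $B(1)$, note that every component of $\zeta$ contains a shared vertex: from an unshared vertex, follow its cactus toward the root until a shared vertex is met. So $\zeta$ has $g\le c_2+r-r_1$ components. Lemma 7, applied to each component, gives $h\le p-r+g$. Thus $r_1+h-c\le p-c_1$, and $B(1)\le K^{p-c_1}$.

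Since $p-c_1\ge c_2$, the type contributes

$$\tilde O\big(\varepsilon^{r_2}(K/\sqrt q)^{c_2}\big).$$

The types with $r_2+c_2>0$ contribute $o(1)$ in total.

Suppose $r_2=c_2=0$. A planted cactus remains connected when its root is removed. Hence, if one of its vertices is unshared, all its non-root vertices are. There are then two possibilities. Either the cacti meet only at the root, and these terms total at most $\xi_iV_i^2+o(1)$ by (11). Or all vertices are shared, $\zeta$ is empty and $\gamma=\gamma'$; these terms total $V_i$. So $E[f_i^2\mid\xi_i]\le V_i+\xi_iV_i^2+o(1)$, and the lemma follows. □

**Proof of Theorem 4(a):** Let $V=\min_iV_i$. By Lemma 10 it exceeds every power of $\log q$. Lemma 11 and the inequalities of Chebyshev and Markov give, with probability tending to one,

$$|U\setminus S|\le n/\sqrt V,\qquad|S\setminus U|\le s/\sqrt V.$$

From now on all vectors refer to the columns set aside. There $b\sim\eta a/K$ and $sb\asymp\sqrt n$. Since $K\ll\sqrt q$, condition (3) holds and $\rho^2\ll b$. Write the score of $i$ as the sum of $W_{ij}$ over $S$, plus the sum over $U\setminus S$, minus the sum over $S\setminus U$.

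The first sum is $sb(\xi_i+o(1))$ by Lemma 5. Given $\xi$, $U$ and $X_i$, the second has independent centered subexponential terms. It is $O(\sqrt n\,V^{-1/4}\log q)=o(sb)$, uniformly in $i$.

For the third sum, write $\mathbf m_i^\top X_j=t_j+\sqrt{1-\rho^2}\,\mathbf m_i^\top Z_j$ with $t_j=\mathbf m_i^\top A_j$. Given $\xi$, the labels and $X_i$, each $t_j$ with $j\in S\setminus\{i\}$ is Gaussian of variance $\rho^2+\mathbf m_i^\top\Delta\mathbf m_i=O(b)$. So all of them satisfy $t_j^2\le b\log^2q$ with high probability. The variables $\mathbf m_i^\top Z_j$ remain independent standard Gaussians when we also condition on $U$ and $A$. By (4),

$$\Big|\sum_{j\in S\setminus U}W_{ij}\Big|\le\frac s{\sqrt V}(b\log^2q+\rho^2)+\tilde O(\sqrt s+s/\sqrt q)=o(sb).$$

Every score is thus $sb(\xi_i+o(1))$, and step 4 returns $S$. □

## 6. Conclusions

In the standardized mixture, when $\rho^4q\gg1$ and $\sqrt n\ll s\ll\sqrt n/\rho^2$, efficient selection extends to about $K=\rho^4qs/\sqrt n$ pairs of clusters, and low-degree estimators go no further. The Q−α weights reach this exponent. For $K\ll\sqrt q$, recursive weighting also reaches the constant $\sqrt{e/2}$.

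The hardness results concern polynomial estimators, and a reduction from a standard hard problem would strengthen them. Exact constants outside the range of Theorem 4 are not established here. The algorithm of Definition 9 is asymptotic, and we make no claim about its behavior at practical sizes.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 2005.

F. Benaych-Georges and R.R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 2012.

Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 2015.

Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.

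Y. Ding, D. Kunisky, A.S. Wein, and A.S. Bandeira. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 2024.

B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.

M.J. Feldman, T. Misiakiewicz, and E. Romanov. Sparse PCA: phase transitions in the critical regime. arXiv:2412.21038, 2024.

B. Hajek, Y. Wu, and J. Xu. Submatrix localization via message passing. *JMLR*, 2018.

S.B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In *FOCS*, 2017.

J. Jin, Z.T. Ke, and W. Wang. Phase transitions for high dimensional clustering and related problems. *Annals of Statistics*, 2017.

A. Kammoun and R. Couillet. Covariance discriminative power of kernel clustering methods. *Electronic Journal of Statistics*, 2023.

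M. Löffler, A.S. Wein, and A.S. Bandeira. Computationally efficient sparse clustering. *Information and Inference*, 2022.

P. Martin. *Énumérations eulériennes dans les multigraphes et invariants de Tutte-Grothendieck*. Thesis, Grenoble, 1977.

T. Schramm and A.S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

Y. Sohn and A.S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *STOC*, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. Wolf and A. Shashua. Feature selection for unsupervised and supervised inference: the emergence of sparsity in a weight-based approach. *JMLR*, 2005.

## Appendix A. The Remaining Phases

**Proof of Theorem 3(a):** Let $\mathcal L$ be the $K$-dimensional span of the signed cluster indicators. For $i\in S$ we have $A_i\in\mathcal L$ and $\|A_i\|^2\sim\rho^2q$. If $P$ is a rank-$K$ projector constructed without using $Z_i$, then

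$$\|PX_i\|^2-K=B_i-\xi_i\rho^2K+\tilde O\big(\sqrt{K+B_i}\big),\qquad B_i=\|PA_i\|^2. \tag{12}$$

Thresholding this quantity at $\sqrt K\log^2q$ returns $S$ whenever $B_i\gg\sqrt K+\rho^2K$ for all $i\in S$.

If $a\lesssim K$, then $\Theta\gg1$ forces $x\gg1$. The following four cases are therefore exhaustive.

*Case 1: $a\gg K$.* If $i$ or $j$ is irrelevant and $i\ne j$, then $|X_i^\top X_j|\le\sqrt q\log q$. For $i\in S$, condition on $X_i$. The products with the other relevant rows are independent Gaussians of variance $X_i^\top(I+\Delta)X_i$. By (2) and concentration, this variance is asymptotic to $qa/K\gg q$. So $S$ is the set of features having some inner product with another feature larger than $\sqrt q\log q$ in absolute value.

*Case 2: $x\rho^4\gg1$.* For $u\ne v$ we have $\sum_iX_{iu}X_{iv}=|S|\Delta_{uv}+\tilde O(\sqrt n)$. Since $s\rho^2\gg\sqrt n$, thresholding recovers $\Delta$ and hence $\mathcal L$. Apply (12) to the projector onto $\mathcal L$. Here $B_i\sim\rho^2q\gg\sqrt K+\rho^2K$.

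*Case 3: $a\lesssim K$ and $\theta\gg1$.* Now $s\gg x\gg K$ and $\lambda\gg\sqrt{nq}$. To test feature $i$, delete its row and write the remaining matrix as $X'=A'+N$. Let $P$ and $\Pi$ project onto its top $K$ right and left singular vectors. The row space of $A'$ is $\mathcal L$, and its nonzero squared singular values are asymptotic to $\lambda$.

If $n\ge q$, then $E[N^\top N\mid\xi]$ is a multiple of the identity, and

$$\big\|X'^\top X'-A'^\top A'-E[N^\top N\mid\xi]\big\|\lesssim\sqrt{nq}+\sqrt{\lambda q}\ll\lambda.$$

The Davis–Kahan theorem gives $\|Pv\|\to1$, uniformly over unit $v\in\mathcal L$.

If $n<q$, then

$$\big\|X'X'^\top-A'A'^\top-qI\big\|\lesssim\sqrt{nq}+\sqrt{\lambda n}+\rho^2q\ll\lambda.$$

So $\Pi$ approximates the projector onto the range of $A'$. For unit $v\in\mathcal L$,

$$\|X'\|\,\|Pv\|\ge\|\Pi X'v\|\ge(1-o(1))\sqrt\lambda-O(\sqrt n),\qquad\|X'\|^2=O(q+\lambda).$$

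In both cases $B_i$ is at least a constant times $\rho^2\min(q,\lambda)$ for $i\in S$. Since $\rho^2\lambda=sa/K\gg K$, test (12) succeeds.

*Case 4: $a\lesssim K$, $x\rho^4\lesssim1$, $\theta\lesssim1$ and $a\theta\gg1$.* Then $a\gg1$, so $x\lesssim q/a\ll q$. With $b\sim a/K$ we have $xb^2\gg1$. Hence $1\gtrsim b\gg\sqrt n/s\gg q^{-1/2}+s^{-1/2}$. By (2), Theorem 6 applies conditionally on the labels. □

Theorem 3(b) was proved in Section 4.3.

**Proof of Theorem 3(c):** Given the labels, only $X_1$ carries information about $\xi_1$. On the event (2) we have $\|\Delta\|_F\to0$. The likelihood ratio $L$ of $N(0,I+\Delta)$ to $N(0,I)$ then has null second moment $\det(I-\Delta^2)^{-1/2}\to1$. The posterior mean is $\varepsilon L/(1-\varepsilon+\varepsilon L)$, and on this event its second moment is $O(\varepsilon^2)$. The complementary event depends only on the labels, so it contributes $o(\varepsilon)$. The least mean squared error is therefore $\varepsilon-o(\varepsilon)$. □

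**Proof of Theorem 4(c):** The assumptions give $s\gg K$ and $\lambda\gg\sqrt{sq}+s$. A union bound over the at most $n^s$ sets $U$ of size $\lfloor s\rfloor$ gives, for the row submatrices,

$$\|X_UX_U^\top-A_UA_U^\top-qI\|\lesssim\sqrt{sq}+s+\sqrt{\lambda s}+\rho^2q\ll\lambda.$$

Normalizing the rows multiplies each eigenvalue by $q^{-1}(1+\tilde O(q^{-1/2}))$. The top $K$ eigenvalues of $\sum_{i\in U}\mathbf m_i\mathbf m_i^\top$ are thus $1+(\lambda/q)(t_l+o(1))$, where the $\lambda t_l$ are the top $K$ eigenvalues of $A_UA_U^\top$.

We have $0\le t_l\le1+o(1)$. Taking the trace shows that the mean of the $t_l$ is $|U\cap S|/s+o(1)$. Consequently the criterion is at most

$$K+K\Big(\frac{2\lambda}q+\frac{\lambda^2}{q^2}\Big)\Big(\frac{|U\cap S|}s+o(1)\Big),$$

and equality holds, up to the $o(1)$ term, when $|U\cap S|\sim s$. Every maximizer therefore satisfies $|U\cap S|\sim s$. □
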